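# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF SQUARE DEVIATION FOR A WIDE CLASS OF NONPARAMETRIC ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absava and Nadaraya showed that, for independent identically distributed observations and under four moment conditions, the weighted square deviation of a general curve estimator is asymptotically normal. We prove their theorem with the Taylor formula, the Cauchy–Schwarz inequality and the continuity theorem for characteristic functions. The terms of the underlying degenerate $U$-statistic are added one pair of observations at a time, so no martingale, conditional variance or fourth moment of the $U$-statistic is needed. We restore a weight factor omitted from one printed condition. For bounded weights this costs nothing, and for unbounded weights the theorem can fail without it.

2020 *Mathematics Subject Classification.* 62G20, 60F05.

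*Key words and phrases.* Square deviation, nonparametric estimation, degenerate $U$-statistic, characteristic function.

**1.** Suppose that a curve $g(x)$, $x\in R_p$, such as a density, a regression function or a hazard function, is estimated from independent copies $X_1,\dots,X_n$ of a random variable $X$. To test a hypothesis about the whole curve, one needs the limit law of the integrated square deviation of the estimator.

For kernel density estimators this law was found by P. Bickel and M. Rosenblatt [2] through approximation by Brownian bridges, and by M. Rosenblatt [3] through Poissonization. P. Hall [4] and E. Nadaraya [5] introduced the martingale method; see also P. de Jong [6]. With this method R. Absava and E. Nadaraya [1, Theorem 2.1] obtained one theorem covering all three estimation problems. Its substance is a central limit theorem for degenerate $U$-statistics whose kernel depends on $n$, in the form of Hall's Theorem 1 in [4].

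Such statistics have also been treated by Stein's method. Y. Rinott and V. Rotar [7] and C. Döbler and G. Peccati [8] use exchangeable pairs, and W. Liu [9] uses Stein couplings. In particular, [8] recovers Hall's theorem, with a rate of convergence, by means of a product formula for $U$-statistics. Another route replaces the observations by Gaussian vectors and then studies a Gaussian quadratic form [10].

The martingale and exchangeable-pair proofs add or resample one *observation* at a time. The conditional variance of such a step is itself a random quadratic form. Besides a general normal approximation theorem, these proofs therefore need a concentration estimate for that variance and a higher moment of the step. Both come from expanding products of four sums, as in (2.8)–(2.21) of [1].

Our purpose is to prove the theorem of [1] without any of these steps. We add one *pair* at a time. Once the other observations are fixed, the exponential of the sum already formed is a function of the first member of the new pair times a function of the second. This shows that each new term multiplies the characteristic function by nearly the same factor as an independent term would. Only second moments of the partial sums occur, and orthogonality gives them at once. The argument is Lemma 2.1 below, which also proves Hall's theorem.

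Several of the ideas are borrowed. Treating summands one by one goes back to J. W. Lindeberg [11]. Changing one edge of a graph at a time, and factoring the rest over its two endpoints, is the proof of the counting lemma of L. Lovász and B. Szegedy [12]. Inequality (2.2) is the standard four-cycle bound from the theory of quasi-random graphs (cf. [13]). The separation of the diagonal terms and the moment bounds (2.6), (2.7) are as in [1], and are proved again here. We have not seen the pair-by-pair argument used for Hall's theorem. The contribution is this proof; we claim no new limit law and no improved rate.

**2.** The estimators in question are the ratios

$$g_n(x)=\sum_{j=1}^n\delta_{0\lambda}(x,X_j)\Big/\sum_{j=1}^n\delta_{1\lambda}(x,X_j),$$

where $\delta_{0\lambda}$, $\delta_{1\lambda}$ are real Borel functions and the positive integers $\lambda=\lambda(n)$ satisfy $\lambda\to\infty$, $\lambda=o(n)$. Deviations are measured with a weight $r(x)\ge0$.

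**Notation.** Following [1], put

$$\delta_\lambda(x,y)=\delta_{0\lambda}(x,y)-\delta_{1\lambda}(x,y)g(x),\qquad \alpha_\lambda(x,y)=\delta_\lambda(x,y)-E\delta_\lambda(x,X),$$

$$\widehat g_n(x)=\frac1n\sum_{j=1}^n\delta_\lambda(x,X_j),\qquad U_n=n\int\big(\widehat g_n(x)-E\widehat g_n(x)\big)^2r(x)\,dx,\qquad \Delta_n=EU_n,$$

$$\delta_{ab}(y,z,\lambda)=\int\delta_{a\lambda}(x,y)\,\delta_{b\lambda}(x,z)\,g^{a+b}(x)r(x)\,dx,\qquad a,b=0,1.$$

With $C(u,v)=E\alpha_\lambda(u,X)\alpha_\lambda(v,X)$, put also

$$\sigma_n^2=2\iint C^2(u,v)r(u)r(v)\,du\,dv,$$

$$L_n=E\Big[\iint\alpha_\lambda(u,X_1)\alpha_\lambda(v,X_2)C(u,v)r(u)r(v)\,du\,dv\Big]^2.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L_2(r)$. The letter $c$ denotes constants independent of $n$.

The hypotheses are that, for some $\alpha>0$ and $0<\beta\le1$:

1°. $E\|\delta_{0\lambda}(\cdot,X)\|^{2\gamma}\le c\lambda^{\gamma\alpha}$ and $E\|\delta_{1\lambda}(\cdot,X)g\|^{2\gamma}\le c\lambda^{\gamma\alpha}$ for $\gamma=1,2$;

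2°. $E\delta_{ab}^s(X_1,X_2,\lambda)\le c\lambda^{(s-\beta)\alpha}$ for $s=2,4$ and $a,b=0,1$;

3°. $\sigma_n\to\infty$ and $L_n=o(\sigma_n^4)$;

4°. $n^{-1}\sigma_n^{-4}\lambda^{(4-\beta)\alpha}\to0$.

These are the conditions of [1], except that the second integral in 1° is printed there without the factor $r(x)$. If $r$ is bounded, the printed condition implies ours. Remark 2 shows that for general $r$ the factor must be present.

**Lemma 2.1.** *Let $H(x,y)$ be a real symmetric measurable function such that $E(H(X_1,X_2)|X_1)=0$ a.s. and $EH^2(X_1,X_2)=1$. Put*

$$\kappa=EH^4(X_1,X_2),\qquad G(x,y)=EH(x,X)H(y,X),\qquad \ell=EG^2(X_1,X_2),$$

$$N=\frac{n(n-1)}2,\qquad W_n=\frac1{\sqrt N}\sum_{1\le j<k\le n}H(X_j,X_k).$$

*If $\kappa<\infty$, $n\ge2$ and $t^2\le4N$, then*

$$\Big|Ee^{itW_n}-\Big(1-\frac{t^2}{2N}\Big)^N\Big|\le2|t|^3\Big(\ell^{1/4}+\sqrt{\kappa/n}\Big).\tag{2.1}$$

*In particular, if $H$ depends on $n$ in such a way that $\ell\to0$ and $\kappa/n\to0$, then $W_n\xrightarrow{d}N(0,1)$.*

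*Proof.* For bounded complex functions $u$, $v$, two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}
|EH(X_1,X_2)u(X_1)v(X_2)|^2&\le E\big|E\big(H(X_1,X_2)u(X_1)\,\big|\,X_2\big)\big|^2\cdot E|v(X)|^2\\
&=E\big[G(X_1,X_2)u(X_1)\overline{u(X_2)}\big]\cdot E|v(X)|^2\\
&\le\ell^{1/2}\,E|u(X)|^2\,E|v(X)|^2.
\end{aligned}\tag{2.2}$$

The $N$ terms $H(X_j,X_k)$ are orthonormal: given two different pairs, integrate first over an observation belonging to only one of them. Arrange the terms in any order and put $\theta=t/\sqrt N$. Let $Y$ be one term and $S$ the sum of those preceding it. After renumbering the observations, we have

$$Y=H(X_1,X_2),\qquad S=A+B+R,$$

where $A$ collects the terms of $S$ containing $X_1$, $B$ those containing $X_2$, and $R$ those containing neither. No term of $S$ contains both. By orthonormality,

$$E(A+B)^2=EA^2+EB^2\le2n.$$

Let $E'$ denote expectation given $X_3,\dots,X_n$. Under $E'$ the variable $R$ is constant, $A$ depends only on $X_1$, and $B$ only on $X_2$. Since $Y$ is orthogonal to functions of $X_1$ alone and of $X_2$ alone,

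$$E'Ye^{i\theta S}=e^{i\theta R}\,E'\big[Y(e^{i\theta A}-1)(e^{i\theta B}-1)\big].$$

By (2.2) and $|e^{iz}-1|\le|z|$, the modulus of this is at most $\ell^{1/4}\theta^2(E'A^2\,E'B^2)^{1/2}\le\frac12\ell^{1/4}\theta^2E'(A^2+B^2)$. Hence

$$|EYe^{i\theta S}|\le\theta^2n\,\ell^{1/4}.\tag{2.3}$$

Next, $Y^2-1$ has mean zero and is independent of $R$. Therefore

$$|E(Y^2-1)e^{i\theta S}|=|E(Y^2-1)(e^{i\theta S}-e^{i\theta R})|\le|\theta|\,E|(Y^2-1)(A+B)|\le|\theta|\sqrt{2n\kappa}.\tag{2.4}$$

By the Taylor formula,

$$e^{i\theta Y}=\Big(1-\frac{\theta^2}2\Big)+i\theta Y-\frac{\theta^2}2(Y^2-1)+\varrho,\qquad|\varrho|\le\frac{|\theta Y|^3}6.$$

Multiply by $e^{i\theta S}$ and take expectations. From (2.3), (2.4) and $E|Y|^3\le\sqrt\kappa$ we get

$$\begin{aligned}
\Big|Ee^{i\theta(S+Y)}-\Big(1-\frac{\theta^2}2\Big)Ee^{i\theta S}\Big|&\le|\theta|^3\Big(n\ell^{1/4}+\sqrt{n\kappa/2}+\frac{\sqrt\kappa}6\Big)\\
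&\le n|\theta|^3\Big(\ell^{1/4}+\sqrt{\kappa/n}\Big).
\end{aligned}\tag{2.5}$$

Apply (2.5) $N$ times, starting from $S=0$. Since $|1-\theta^2/2|\le1$, the total error is at most the sum of the $N$ errors. As $Nn|\theta|^3=n|t|^3/\sqrt N\le2|t|^3$, this proves (2.1). The last assertion follows from the continuity theorem, because $(1-t^2/(2N))^N\to e^{-t^2/2}$. $\square$

**Theorem 2.1** (Absava and Nadaraya). *Under conditions* 1°–4°,

$$\sigma_n^{-1}(U_n-\Delta_n)\xrightarrow{d}N(0,1)\quad\text{as}\quad n\to\infty.$$

*Proof.* Put $Z_j=\alpha_\lambda(\cdot,X_j)$ and $h(x,y)=\langle\alpha_\lambda(\cdot,x),\alpha_\lambda(\cdot,y)\rangle$. By 1° and the inequalities of Minkowski and Jensen,

$$E\|Z_1\|^4\le16\,E\|\delta_\lambda(\cdot,X_1)\|^4\le c\lambda^{2\alpha}.\tag{2.6}$$

Together with the Cauchy–Schwarz inequality in $L_2(r)$, this justifies each use of Fubini's theorem below. We have

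$$h(X_1,X_2)=Q-E(Q|X_1)-E(Q|X_2)+EQ,\qquad Q=\sum_{a,b=0}^1(-1)^{a+b}\delta_{ab}(X_1,X_2,\lambda).$$

Conditional expectation does not increase $L_s$-norms, so 2° gives

$$Eh^s(X_1,X_2)\le4^sEQ^s\le c\lambda^{(s-\beta)\alpha},\qquad s=2,4.\tag{2.7}$$

By Fubini's theorem, $E(h(X_1,X_2)|X_1)=0$, $\ 2Eh^2(X_1,X_2)=\sigma_n^2$, and

$$Eh(x,X)h(y,X)=\iint\alpha_\lambda(u,x)\alpha_\lambda(v,y)C(u,v)r(u)r(v)\,du\,dv.$$

Thus Lemma 2.1 applies to $H=\sqrt2\,h/\sigma_n$. By 3°, (2.7) and 4°,

$$\ell=\frac{4L_n}{\sigma_n^4}\to0,\qquad\frac\kappa n\le\frac{c\lambda^{(4-\beta)\alpha}}{n\sigma_n^4}\to0,$$

and so $W_n\xrightarrow{d}N(0,1)$. Expanding $U_n=n^{-1}\|Z_1+\dots+Z_n\|^2$, we find

$$\frac{U_n-\Delta_n}{\sigma_n}=\sqrt{\frac{n-1}n}\,W_n+T_n,\qquad T_n=\frac1{n\sigma_n}\sum_{j=1}^n\big(\|Z_j\|^2-E\|Z_j\|^2\big).\tag{2.8}$$

Finally, by (2.6), (2.7) with $s=2$, and 4°,

$$ET_n^2\le\frac{\sigma_n^2\,E\|Z_1\|^4}{n\sigma_n^4}\le\frac{c\lambda^{(4-\beta)\alpha}}{n\sigma_n^4}\to0.\qquad\square$$

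*Remark 1.* The proof uses $\sigma_n\to\infty$ only to ensure that $\sigma_n>0$ for large $n$. It does not require $X$ to have a density, and the observations may take values in any measurable space.

*Remark 2.* If $r$ is left out of the second integral in 1°, the conclusion can fail for an unbounded weight. Let $X$ be uniform on $(0,1)$, let $g(x)=1$ and $r(x)=1/x$ on this interval, and let $\lambda=[\sqrt n]$. From the binary digits of $X$ form independent variables $\xi,\varepsilon_1,\varepsilon_2,\dots$, with $\xi$ uniform on $\{0,1\}$ and each $\varepsilon_k$ uniform on $\{-1,1\}$. Choose functions $e_k$ that are orthonormal in $L_2(r)$ and vanish outside $(0,1/\lambda)$. Set $\delta_{0\lambda}=0$ and

$$\delta_{1\lambda}(\cdot,X)=\sum_{k\le\lambda}\varepsilon_ke_k+\frac\xi\lambda\sum_{\lambda<k\le\lambda+\lambda^4}\varepsilon_ke_k.$$

Then $\|\delta_{1\lambda}(\cdot,X)\|^2=\lambda+\xi\lambda^2$, while $\int\delta_{1\lambda}^2(x,X)\,dx\le1+\lambda$ because $r\ge\lambda$ on $(0,1/\lambda)$. Moreover,

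$$E\delta_{11}^2=\frac{\sigma_n^2}2=\lambda+\frac14,\qquad E\delta_{11}^4\le3(\lambda+1)^2,\qquad L_n=\lambda+\frac1{16\lambda^4}.$$

So the unweighted form of 1° and conditions 2°–4° hold with $\alpha=\beta=1$. In (2.8), however, $EW_n^2=1$, whereas $T_n$ is a standardized binomial variable multiplied by $\lambda^2/(2\sigma_n\sqrt n)\to\infty$. Hence $|U_n-\Delta_n|/\sigma_n\to\infty$ in probability.

**3. Kernel estimator of a density.** We illustrate the conditions with the first application in [1], where the check of 3° can also be shortened. Let $X$ have density $f$ on $R_p$. Take $g=f$, $\delta_{1\lambda}\equiv1$ and $\delta_{0\lambda}(x,y)=K_\lambda(x-y)$, where $K_\lambda(x)=\lambda^pK(\lambda x)$. Then $g_n$ is the Rosenblatt–Parzen estimator and $U_n=n\|g_n-Eg_n\|^2$. Put

$$K_0(z)=\int K(t)K(t+z)\,dt,\qquad\sigma^2=2\int f^2(u)r^2(u)\,du\int K_0^2(z)\,dz.$$

**Theorem 3.1** (cf. [1, Theorem 3.1]). *Suppose that $K$ is bounded and integrable, $f$ is bounded, $r$ is bounded and almost everywhere continuous, and $\sigma>0$. If $\lambda\to\infty$ and $\lambda^p/n\to0$, then*

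$$\lambda^{-p/2}\sigma^{-1}(U_n-\Delta_n)\xrightarrow{d}N(0,1).$$

*Proof.* We have $\|\delta_{0\lambda}(\cdot,y)\|^2\le c\lambda^p$ and $\|f\|\le c$. Consequently $|\delta_{00}|\le c\lambda^p$, and Young's inequality gives $E|\delta_{00}|\le\||K_\lambda|*f\|^2\le c$. The other $\delta_{ab}$ are bounded uniformly in $\lambda$. Thus 1° and 2° hold with $\alpha=p$, $\beta=1$.

Write $C(u,v)=C_0(u,v)-m(u)m(v)$, where $m=K_\lambda*f$ and $\|m\|\le c$. A change of variables gives

$$\lambda^{-p}C_0(u,u+z/\lambda)=\int K(t)K(t+z)f(u-t/\lambda)\,dt.$$

This tends to $f(u)K_0(z)$ in $L_2(du\,dz)$, by Minkowski's integral inequality and the continuity of translations in $L_2$. Also $r(u+z/\lambda)\to r(u)$ boundedly almost everywhere. Therefore $\sigma_n^2\sim\lambda^p\sigma^2$, which gives 4° and the first part of 3°.

Let $\mathbf C$ be the covariance operator of $Z_1$ in $L_2(r)$. For $\varphi\in L_2(r)$, Young's inequality yields

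$$\langle\mathbf C\varphi,\varphi\rangle\le\int\Big(\int K_\lambda(u-y)\varphi(u)r(u)\,du\Big)^2f(y)\,dy\le c\|\varphi\|^2.$$

The eigenvalues of $\mathbf C$ are thus bounded uniformly in $n$, and

$$L_n=E\langle\mathbf CZ_1,Z_2\rangle^2=\operatorname{tr}\mathbf C^4\le c\operatorname{tr}\mathbf C^2=\frac c2\,\sigma_n^2=o(\sigma_n^4).$$

(The same bound $L_n=O(\sigma_n^2)$ is obtained for projective estimators in [1, (4.3)].) Theorem 2.1 now applies. $\square$
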